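\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\Sv}{\mathbf{S}}
\newcommand{\clip}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Correcting the Error Bound for Lifelong Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A lifelong online learner classifies the instances of a new task with the help of classifiers stored from earlier tasks. The main theorem of Shui, Hedhli and Gagn\'e (arXiv:1810.11479) bounds the cumulative error of one such learner, AKLO\,Sum, for any non-increasing schedule of weights on the stored knowledge. We show that this theorem is false as stated. With five or more stored classifiers it can fail by an amount linear in the horizon, even for the schedule used in that paper's experiments. We then give short, self-contained proofs of two replacements. The first is for the unchanged algorithm, with bounded instances, stored classifiers and iterates; it has larger coefficients and one additional term. The second changes two lines of the algorithm and recovers the original bound, with its constants, for every convex schedule of at least three rounds. No online algorithm attains the original bound for all schedules.
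\end{abstract}

\section{Introduction}

An agent that meets one task after another should not have to start each of them from nothing. In \emph{lifelong online learning}, as formulated by \citet{shui2018}, the agent keeps the classifiers of its past tasks in a \emph{knowledge base}, and the instances of the current task arrive one at a time. Their algorithm AKLO\,Sum mixes a vote of the stored classifiers with a classifier trained on the current task. The weight $\alpha_t$ of the vote does not increase with time. Their main result, Theorem~1 of that paper, asserts that the number of errors is at most a corresponding mixture of an expert bound and a gradient descent bound.

Our aim was a simpler proof of that theorem at full strength. \textbf{This aim cannot be met, because the theorem is false.} There are two independent obstacles. First, a stored classifier is charged for its truncated output but votes with its untruncated output, so it can overturn the vote at little cost. Second, the current classifier counts mostly in the late rounds, and its regret there need not be proportional to the number of those rounds. We therefore prove corrected statements, as simply as we can.

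This paper makes three contributions.
\begin{itemize}
\item For the unchanged algorithm and every schedule, we prove a corrected bound, assuming that the instances, stored classifiers and iterates are bounded (Theorem~1). The proof uses one scalar inequality, two telescoping sums and an average over a switching time. It cites no regret theorem.
\item After changing the prediction rule and the gradient step, we obtain the original bound for a class of schedules that includes all convex ones of at least three rounds (Theorem~2 and Corollary~1). No bound on the stored classifiers or the iterates is needed.
\item We give counterexamples to the original theorem. They show that AKLO\,Sum needs both a larger coefficient and an additional term, and that any algorithm needs a restriction on the schedule to attain the original bound (Propositions~1--3).
\end{itemize}

After reviewing related work, we fix the notation and describe the algorithms. The upper bounds come next, followed by the counterexamples. All proofs appear in the supplementary material at the end of this document.

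\section{Related works}

\paragraph{Online transfer and lifelong learning} \citet{zhao2010} prove mistake bounds for combining a source classifier with an online target classifier. The closest work is \citet{shui2018}, to which the setting, the algorithm and the form of the bound are due. It refers to a supplement for its proofs and was followed by a journal article \citep{shui2023}. We have seen neither the supplement nor the full text of that article, so our statements concern the arXiv text only. We know of no earlier counterexample or correction.

\paragraph{Online learning with time weights} Our tools are standard. The telescoping sums adapt the usual analyses of exponential weights \citep{freund1997,cesa2006} and of online gradient descent \citep{zinkevich2003,hazan2007}. The running-sum form of the update comes from Pegasos \citep{shalev2011}. \citet{cesa2012} treat monotone time weights and interval regret in a common framework. Our average over a switching time is summation by parts, which appears in this role as Lemma~1 of \citet{yang2026}. Placing the time weights inside the update follows \citet[Section~2.11]{cesa2006}.

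\paragraph{Negative results} Step sizes of order $1/t$ are known to behave poorly on subintervals \citep[Section~10.2.1]{hazan2019}, and Proposition~2 is an instance of this. Proposition~3 adapts the classical lower bound for linear classification on orthogonal instances. In regression, \citet{chen2026} show that a different forecaster has linear regret against truncated linear predictors.

\section{Problem setup}

The knowledge base consists of vectors $\w^{(1)},\dots,\w^{(T)}\in\R^d$. The current task has a known number $N$ of examples $(\x_t,y_t)\in\R^d\times\{-1,+1\}$; we drop the task index $T+1$. The learner predicts $\hat y_t$ before seeing $y_t$, and its cumulative error is $E=\sum_t\mathbf 1\{\hat y_t\ne y_t\}$. Sums over $t$ run from $1$ to $N$ unless indicated. Logarithms are natural, and $\sign(0)$ is any fixed value.

A \emph{schedule} is a sequence $1=\alpha_1\ge\alpha_2\ge\dots\ge\alpha_N\ge0$. Put
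\[
\beta_t=1-\alpha_t,\qquad A=\sum_t\alpha_t,\qquad B=\sum_t\beta_t,\qquad \z_t=y_t\x_t .
\]
With the truncation $\clip a=\max\{-1,\min\{1,a\}\}$, the two losses are
\[
e_t(\w)=(1-\clip\ip{\w}{\z_t})^2\in[0,4],\qquad
\ell_t(\w)=\max\{0,1-\ip{\w}{\z_t}\}.
\]
Fix $X,R>0$. Let $\w^{\star\star}$ minimize $\sum_te_t$ over the knowledge base, and let $\w^\star$ minimize $\sum_t\ell_t$ over the ball $\|\w\|\le R$.

\section{Proposed algorithm}

We first recall the original algorithm and then describe the two changes.

\paragraph{AKLO\,Sum \citep{shui2018}} The parameters are
\[
\epsilon=\sqrt{\frac{\log T}{8A}},\qquad
\lambda=\frac{X+R}{R}\sqrt{\frac{1+\log N}{N}} .
\]
The probability vector $p_t$ is given by $p_t(i)\propto\exp\{-\epsilon\sum_{r<t}e_r(\w^{(i)})\}$, and the prediction is
\begin{equation}\label{pred}
\hat y_t=\sign\Big[\alpha_t\,\clip\Big(\sum_ip_t(i)\ip{\w^{(i)}}{\x_t}\Big)+\beta_t\,\clip\ip{\w_t}{\x_t}\Big].
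\end{equation}
Let $\vv_t=\z_t$ if $\ip{\w_t}{\z_t}<1$, and $\vv_t=\mathbf 0$ otherwise. The current classifier starts at $\w_1=\mathbf 0$ and takes regularized gradient steps of size $1/(\lambda t)$:
\begin{equation}\label{upd}
\w_{t+1}=\Big(1-\frac1t\Big)\w_t+\frac{\vv_t}{\lambda t}=\frac{\Sv_t}{\lambda t},
\qquad \Sv_t=\vv_1+\dots+\vv_t .
\end{equation}

\paragraph{Modified prediction} Truncate each stored classifier before averaging, and double the vote:
\begin{equation}\label{pred2}
\hat y_t=\sign\Big[2\alpha_t\sum_ip_t(i)\,\clip\ip{\w^{(i)}}{\x_t}+\beta_t\,\clip\ip{\w_t}{\x_t}\Big].
\end{equation}
The factor $2$ is there because, at margin zero, the square loss is twice as steep as the hinge loss.

\paragraph{Modified update} Scale each step by the weight of the current classifier in that round:
\begin{equation}\label{upd2}
\w_{t+1}=\w_t+\eta\beta_t\vv_t,\qquad \eta=\frac{R}{X\sqrt{\sum_r\beta_r^2}} .
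\end{equation}
If every $\beta_t$ is zero, keep $\w_t=\mathbf 0$.

\paragraph{Computational complexity} With or without these changes, a round takes $\mathcal O(Td)$ operations.

\section{Theoretical analysis}

We call a run \emph{bounded} if $\|\x_t\|\le X$, $\|\w^{(i)}\|\le R$ and $\|\w_t\|\le R$ for all $t$ and $i$. This is the hypothesis ``$\|\x\|\le X$ and $\|\w\|\le R$'' of \citet{shui2018}, applied to every vector it could refer to. Define
\[
U_K=\sum_t\alpha_te_t(\w^{\star\star})+4\sqrt{2A\log T},\qquad
U_C=\sum_t\beta_t\ell_t(\w^\star)+\lambda R^2B .
\]
Since $\lambda R^2=R(X+R)\sqrt{(1+\log N)/N}$, their Theorem~1 is exactly the claim that AKLO\,Sum satisfies
\begin{equation}\label{claim}
E\le U_K+U_C
\end{equation}
for every schedule. We give one replacement for the original update and one for the modified update.

\subsection{Original update}

\paragraph{Theorem 1} \emph{Consider a bounded run with any schedule and the update \eqref{upd}, and let
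\[
\Delta=\tfrac52\,\lambda R^2\sum_t(\alpha_t-\alpha_N).
\]
\textup{(a)} With the prediction \eqref{pred}, that is, for the unchanged AKLO\,Sum, every $\rho\ge RX$ gives
\[
E\le\Big(1+\frac1\rho\Big)\Big(\frac{1+\rho}{4}\,U_K+U_C+\Delta\Big).
\]
\textup{(b)} With the prediction \eqref{pred2}, we have $E\le U_K+U_C+\Delta$.}

\medskip
If $RX\le3$, taking $\rho=3$ in (a) gives $E\le\frac43(U_K+U_C+\Delta)$. If $\alpha_t\equiv1$, then $U_C=\Delta=0$ and (b) is an ordinary expert bound.

The update \eqref{upd} does not by itself keep the iterates in the ball, but the proof uses $\|\w_t\|\le R$ only once. Without that assumption, the same proof gives the theorem with $\frac52R^2$ in $\Delta$ replaced by $\frac12(R^2+\max_t\|\w_t-\w^\star\|^2)$.

\subsection{Modified update}

\paragraph{Theorem 2} \emph{Suppose that $\|\x_t\|\le X$ for all $t$. For any schedule and any knowledge base, the prediction \eqref{pred2} with the update \eqref{upd2} satisfies}
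\[
E\le U_K+\sum_t\beta_t\ell_t(\w^\star)+RX\sqrt{\sum_t\beta_t^2}.
\]

\paragraph{Corollary 1} \emph{In the setting of Theorem~2, the original bound \eqref{claim} holds whenever $N\beta_N\le(1+\log N)B$. In particular, it holds when $N\ge3$ and $\alpha_t$ is a convex function of $t$.}

\medskip
This covers constant schedules, exponential decay, and the linear schedule $\alpha_t=1-(t-1)/N$ used in the experiments of \citet{shui2018}.

\section{Counterexamples}

In this section $T$ is fixed, $N\to\infty$, and implied constants may depend on $T$. The runs in Propositions~1 and~2 are bounded. They therefore refute \eqref{claim} under any weaker reading of its hypothesis, and also if the iterates are projected onto the ball.

\subsection{The coefficient of the knowledge base}

\paragraph{Proposition 1} \emph{Let $T\ge5$, $n\ge2$, $N=Tn^2$, $R=1$ and $X=T$. There are a knowledge base and a task on which, for every schedule, the run of AKLO\,Sum is bounded and
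\[
E=N,\qquad U_K\le Tn+\frac{4A}{T}+4\sqrt{2A\log T},\qquad U_C\le B+T+\lambda B .
\]
Consequently $E-(U_K+U_C)\ge(1-4/T)A-\mathcal O(\sqrt{N\log N})$.}

\medskip
The linear schedule has $A>N/2$, so \eqref{claim} fails for it by an amount linear in $N$. For a numerical instance, take $T=8$, $n=20$ and $\alpha_t\equiv1$. Then $U_C=0$ and \eqref{claim} allows at most $2222$ errors, while the algorithm makes $3200$. Of these, $2660$ have a strictly wrong score and do not depend on how ties are broken.

For $\alpha_t\equiv1$ we also get $E/U_K\ge RX/4-o(1)$. Theorem~1(a) with $\rho=RX$ multiplies $U_K$ by $RX/4+1/2+1/(4RX)$. At these parameters, that coefficient is within $1$ of the best possible.

\subsection{The additional term}

\paragraph{Proposition 2} \emph{Let $T\ge1$ and $R=X=3$. For all large $N$ there are a schedule and a bounded run of the update \eqref{upd} such that, with either prediction rule,}
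\[
U_K+U_C=\mathcal O(\sqrt N),\qquad E=\Omega(\sqrt{N\log N}).
\]

Thus multiplying the right side of \eqref{claim} by a function of $T$, $R$ and $X$ does not repair it. Here $\Delta=\mathcal O(\sqrt{N\log N})$, so $\Delta$ has the right order in $N$.

\subsection{The restriction on the schedule}

\paragraph{Proposition 3} \emph{Let $T\ge1$, $n\ge2$, $N=n^3$, $m=n^2$, $R=1$, $X=\sqrt{m+1}$ and $\alpha_t=\mathbf 1\{t\le N-m\}$. For every deterministic online algorithm there are a knowledge base of unit vectors and a task with $\|\x_t\|=X$ such that
\[
U_K+U_C=o(m),\qquad E\ge m .
\]
For a randomized algorithm the same holds with $\E[E]\ge m/2$.}

\medskip
So no algorithm satisfies \eqref{claim} for all schedules, dimensions and values of $X$. In this example the last term of Theorem~2 is $\sqrt{m(m+1)}$, so a deterministic algorithm cannot improve its coefficient to a constant below $1$.

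\section{Conclusion}

The bound \eqref{claim} does not hold for AKLO\,Sum, and it cannot hold in full generality for any algorithm. On bounded runs, AKLO\,Sum satisfies a weaker bound with an elementary proof. We do not claim that the factor $1+1/\rho$ or the constant $5/2$ in that bound is optimal. For convex schedules with $N\ge3$, two small changes to the algorithm give \eqref{claim} itself.

\appendix
\section{Supplementary material}

Write $\bar e_t=\sum_ip_t(i)e_t(\w^{(i)})$. Since $-\vv_t$ is a subgradient of $\ell_t$ at $\w_t$,
\begin{equation}\label{sub}
\ell_t(\w_t)-\ell_t(\w^\star)\le\ip{\w^\star-\w_t}{\vv_t}.
\end{equation}

\subsection{Proof of Theorem 1}

\paragraph{One error} For every $a\ge-\rho$,
\begin{equation}\label{scalar}
\max\{0,1-a\}\le\frac{1+\rho}{4}(1-\clip a)^2+\frac1{1+\rho}.
\end{equation}
For $a\ge-1$ this is the AM--GM inequality. For $a<-1$ the first term on the right is $1+\rho\ge1-a$.

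If \eqref{pred} errs, then $y_t$ times its score is at most $0$. Use $1-\clip a\le\max\{0,1-a\}$, the convexity of $\ell_t$, and then \eqref{scalar} with $a=\ip{\w^{(i)}}{\z_t}\ge-RX$:
\begin{equation}\label{erra}
1\le\alpha_t\sum_ip_t(i)\ell_t(\w^{(i)})+\beta_t\ell_t(\w_t)
\le\frac{1+\rho}{4}\,\alpha_t\bar e_t+\beta_t\ell_t(\w_t)+\frac1{1+\rho}.
\end{equation}
If \eqref{pred2} errs, then $(1-a)^2\ge1-2a$ gives
\begin{equation}\label{errb}
1\le\alpha_t\sum_ip_t(i)\big(1-2\clip\ip{\w^{(i)}}{\z_t}\big)+\beta_t\big(1-\clip\ip{\w_t}{\z_t}\big)
\le\alpha_t\bar e_t+\beta_t\ell_t(\w_t).
\end{equation}

\paragraph{A switching time} Let $\tau\in\{1,\dots,N\}$ be random with $\Pr(\tau\ge t)=\alpha_t$. It plays no part in the run. For any numbers $g_t$,
\[
\sum_t\alpha_tg_t=\E\sum_{t\le\tau}g_t,\qquad \sum_t\beta_tg_t=\E\sum_{t>\tau}g_t .
\]
In particular $\E[\tau]=A$, $\E[N-\tau]=B$ and $\E[\tau\mathbf 1\{\tau<N\}]=A-N\alpha_N$.

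\paragraph{Before the switch} Let $T\ge2$. Since $\exp(-a)\le1-a+a^2/2$ for $a\ge0$, and $0\le e_t\le4$,
\[
\log\frac{p_{t+1}(i)}{p_t(i)}
=-\epsilon e_t(\w^{(i)})-\log\sum_jp_t(j)\exp\{-\epsilon e_t(\w^{(j)})\}
\ge\epsilon\big(\bar e_t-e_t(\w^{(i)})\big)-8\epsilon^2 .
\]
The sum of the left side over $t\le\tau$ is at most $\log T$. Taking expectations,
\begin{equation}\label{kb}
\sum_t\alpha_t\bar e_t\le\sum_t\alpha_te_t(\w^{\star\star})+\frac{\log T}{\epsilon}+8\epsilon A=U_K .
\end{equation}
For $T=1$, we have $\sum_t\alpha_t\bar e_t=U_K$ by definition.

\paragraph{After the switch} Let $\Phi_t=\frac{\lambda t}{2}\|\w_{t+1}-\w^\star\|^2$. For $t\ge2$, the update \eqref{upd} reads
\[
\w_{t+1}-\w^\star=\frac{t-1}{t}\Big(\w_t-\w^\star+\frac{\vv_t}{\lambda(t-1)}\Big)+\frac1t(-\w^\star).
\]
The squared norm is convex, so
\[
\Phi_t\le\Phi_{t-1}-\ip{\w^\star-\w_t}{\vv_t}+\frac{X^2}{2\lambda(t-1)}+\frac{\lambda R^2}{2}.
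\]
Boundedness gives $\Phi_\tau\le2\lambda R^2\tau$, and the choice of $\lambda$ gives $X^2\sum_{t=2}^N\frac1{t-1}\le\lambda^2R^2N$. When $\tau<N$, summing over $t>\tau$ and using \eqref{sub} therefore yields
\[
\sum_{t>\tau}\big(\ell_t(\w_t)-\ell_t(\w^\star)\big)
\le\lambda R^2\Big(2\tau+\frac N2+\frac{N-\tau}{2}\Big)
=\lambda R^2\Big(N-\tau+\frac52\tau\Big).
\]
When $\tau=N$ the sum is empty. Taking expectations,
\begin{equation}\label{cur}
\sum_t\beta_t\ell_t(\w_t)\le U_C+\Delta .
\end{equation}

Now sum \eqref{erra} over the rounds with an error. All losses are nonnegative, so \eqref{kb} and \eqref{cur} give $\frac{\rho}{1+\rho}E\le\frac{1+\rho}{4}U_K+U_C+\Delta$, which is (a). Summing \eqref{errb} instead gives (b). \qed

\subsection{Proof of Theorem 2}

Inequalities \eqref{errb} and \eqref{kb} use neither the update of $\w_t$ nor any norm bound. Hence $E\le U_K+\sum_t\beta_t\ell_t(\w_t)$, which finishes the proof if every $\beta_t$ is zero. Otherwise, \eqref{upd2} and \eqref{sub} give
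\[
2\eta\beta_t\big(\ell_t(\w_t)-\ell_t(\w^\star)\big)\le\|\w_t-\w^\star\|^2-\|\w_{t+1}-\w^\star\|^2+\eta^2\beta_t^2X^2 .
\]
Summing over $t$, we get $\sum_t\beta_t(\ell_t(\w_t)-\ell_t(\w^\star))\le\frac{R^2}{2\eta}+\frac{\eta X^2}{2}\sum_t\beta_t^2=RX\sqrt{\sum_t\beta_t^2}$. \qed

\subsection{Proof of Corollary 1}

The condition gives $\sum_t\beta_t^2\le\beta_NB\le B^2(1+\log N)/N$, so $RX\sqrt{\sum_t\beta_t^2}\le\lambda R^2B$. If $\alpha_t$ is convex, then $\beta_t$ is concave with $\beta_1=0$, so $\beta_t\ge\beta_N\frac{t-1}{N-1}$. Summing gives $N\beta_N\le2B$, and $2\le1+\log N$ for $N\ge3$. \qed

\subsection{Proof of Proposition 1}

\paragraph{The task} Let the knowledge base be the standard basis $\bb_1,\dots,\bb_T$ of $\R^T$. Put $\s_j=(1,\dots,1)-T\bb_j$. Then
\[
\s_1+\dots+\s_T=\mathbf 0,\qquad \|\s_j\|^2=T^2-T,\qquad \ip{\s_i}{\s_j}=-T\quad(i\ne j).
\]
Split the rounds into $n^2$ blocks of length $T$. In the first $n$ blocks let $\z_t=\mathbf 0$. In each later block let $\z_t$ run through $\s_1,\dots,\s_T$ in order. Fix a label $y\ne\sign(0)$, and set $y_t=y$ and $\x_t=y\z_t$. A round is then an error whenever $y$ times the score is at most $0$. This includes all rounds of the first $n$ blocks.

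\paragraph{The current classifier} By induction, $\Sv_{t-1}=\s_1+\dots+\s_{j-1}$ whenever $\z_t=\s_j$. Indeed, this vector has inner product $-T(j-1)\le0$ with $\s_j$, so $\vv_t=\s_j$, and the sum returns to zero at the end of each block. Thus $\ip{\w_t}{\z_t}\le0$, strictly if $j\ge2$.

Moreover $\|\s_1+\dots+\s_j\|^2=jT(T-j)\le T^3/4$. For $t>Tn$ we have $\lambda t\ge(T/\sqrt N)\,Tn=T^{3/2}$. By \eqref{upd}, all iterates have norm at most $1/2$, so the run is bounded.

\paragraph{The vote} On $\s_j$, classifier $j$ has margin $1-T$ and square loss $4$. Every other classifier has margin $1$ and loss $0$. The cumulative losses are therefore equal at the start of each block. When $\s_j$ arrives, only classifiers $1,\dots,j-1$ have been charged in that block, so $p_t(j)\ge1/T$, strictly if $j\ge2$. The margin of the vote before truncation is $1-Tp_t(j)\le0$, again strictly if $j\ge2$.

Both parts of \eqref{pred} have nonpositive margin, so $E=N$. The score is strictly wrong in $(T-1)(n^2-n)$ rounds.

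\paragraph{The claimed bound} A stored classifier has loss $1$ in each of the first $Tn$ rounds, and loss $4$ once in each later block. The weight $\alpha_t$ of the latter round is at most the average of $\alpha$ over the preceding block. Hence $\sum_t\alpha_te_t(\w^{\star\star})\le Tn+4A/T$.

Every vector has hinge loss $T$ on a zero block. The nonzero blocks are identical, and $\w^\star$ does at least as well as $\mathbf 0$, so it has hinge loss at most $T$ on each of them too. Its $\beta$-weighted loss on a block is thus at most the sum of $\beta$ over the next block, and at most $T$ on the last block. Hence $\sum_t\beta_t\ell_t(\w^\star)\le B+T$. The final assertion follows from $A+B=N$. \qed

\subsection{Proof of Proposition 2}

Here $\lambda=2\sqrt{(1+\log N)/N}$. Put $q=\lceil\sqrt N\rceil$, $m=\lfloor\lambda N/3\rfloor$, $k=N-m$ and $\alpha_t=\mathbf 1\{t\le k\}$. Take $N$ large enough that $\lambda\le1$ and $2m<\lambda(k-1)\le k-q$. All labels are $+1$, and
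\[
\x_t=(0,0)\ \text{ for } t\le q,\qquad \x_t=(1,0)\ \text{ for } q<t\le k,\qquad \x_t=(-1,1)\ \text{ for } t>k .
\]
Every stored classifier is $(1,2)$. This vector lies in the ball and has margin $1$ on every nonzero instance, so $\w^\star$ also has zero loss on those instances. Therefore
\[
U_K+U_C=q+4\sqrt{2k\log T}+9\lambda m=\mathcal O(\sqrt N).
\]

For $t\le k$ we have $\Sv_t=(c_t,0)$. The number $c_t$ increases by $1$ when $t>q$ and $c_{t-1}<\lambda(t-1)$, and is otherwise unchanged. Thus $c_t\le\lambda t+1$. If it increases in every round of $(q,k]$, then $c_k=k-q$. If not, let $r$ be the last such round without an increase; then $c_k\ge\lambda(r-1)+k-r$. In both cases $c_k\ge\lambda(k-1)>2m$.

By induction, $\Sv_{k+j}=(c_k-j,j)$ for $0\le j\le m$, because this vector has inner product $2j-c_k<0$ with $(-1,1)$. Since $\alpha_t=0$ for $t>k$, the last $m$ rounds are all errors, and $E\ge m=\Omega(\sqrt{N\log N})$.

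Finally, $\|\Sv_t\|\le\lambda t+1$ for all $t$, and $\Sv_t=\mathbf 0$ for $t\le q$. Hence $\|\w_t\|\le1+1/(\lambda q)\le3/2$, and the run is bounded. \qed

\subsection{Proof of Proposition 3}

Let $\bb_0,\dots,\bb_m$ be orthonormal, and let every stored classifier be $\bb_0$. The first $k=N-m$ examples are $(X\bb_0,+1)$. In round $k+j$, present $X\bb_j$ with a label different from the prediction. Then $E\ge m$.

The stored classifiers have zero loss in the first $k$ rounds. The unit vector $(\bb_0+\sum_jy_{k+j}\bb_j)/X$ has margin $1$ in every round, so $\w^\star$ has zero loss throughout. Therefore
\[
U_K+U_C=4\sqrt{2k\log T}+m(X+1)\sqrt{\frac{1+\log N}{N}}=\mathcal O\big(n^{3/2}\sqrt{\log n}\big)=o(m).
\]
Against a randomized algorithm, draw the last $m$ labels independently and uniformly. The expected number of errors is at least $m/2$, so the same is true for some fixed choice of labels. \qed

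\paragraph{Remark} The knowledge bases in these three proofs can all be produced by AKLO\,Sum itself. Given $\|\w\|\le R$, take an earlier task long enough that its parameter $\lambda'$ satisfies $\lambda'R\le X$ and $\lambda'R^2<1$, and let $\z_t=\lambda'\w$ in every round. Then \eqref{upd} gives $\w_t=\w$ for all $t\ge2$.

\end{document}
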